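# Global Motion Prediction for Dual-Headway Unicycle Pose Control under a Sharp Coefficient Condition

Claude

*Autonomous unpublished manuscript*

**Abstract.** Safe feedback motion planning for nonholonomic robots relies on simple sets that contain the entire future motion. For dual-headway unicycle pose control with headway coefficient $a>0$ and tailway coefficient $b>0$, İşleyen, Kadu, van de Molengraft, and Arslan bound the motion by a shrinking four-point convex hull and a shrinking ball. Their argument requires a forward-moving initial pose, $b\le a$, and $2a+b<1$. In this paper, we show that both bounds hold from every initial pose whenever $a+b<1$, once they are inflated by a closed-form Lipschitz margin. This coefficient condition is necessary for every trajectory to reach the goal position. Up to a null set, the margin vanishes exactly where the original pair of bounds is valid. For each fixed pose with the goal obliquely behind the robot, it is asymptotically the smallest possible as $a,b\to0$. Where it vanishes, we strengthen the convex hull bound to a variation diminishing property, and we bound travel and turning. We also prove almost global pose convergence for $a+b<1$ and determine the coefficients that keep the terminal path curvature bounded. All of them lie outside the previously covered range.

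## I. Introduction

Mobile robots that park, dock, or load must arrive at a given position with a given orientation while avoiding obstacles. A planner can verify such a maneuver cheaply if the closed-loop trajectory is known to stay in an explicit convex set, called a feedback motion prediction. If the prediction is also positively inclusive, meaning that it only shrinks along the motion, then a successful safety check remains successful at all later times.

In this paper, we construct such a prediction for the dual-headway controller of İşleyen, Kadu, van de Molengraft, and Arslan [1] on its entire state space, without modifying the controller. The main difficulty is reversing, during which the robot can leave the convex hull used in [1]. We bound the speed at which that hull can expand and find explicit margins that decay at least as fast.

### A. Motivation and Related Literature

*1) Unicycle Motion Control:* No continuous static feedback asymptotically stabilizes a unicycle pose [2]. Polar coordinates avoid this obstruction [3] and lead to designs with bounded curvature [4], strict Lyapunov functions [5], and half-plane safety guarantees for restricted initial poses [6]. Dual-headway control [1] instead makes a point ahead of the robot pursue a point behind the goal. Its orientation analysis in [1] assumes $2a+b<1$.

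*2) Unicycle Motion Prediction:* Explicit convex predictions [7]–[9] and safe goal sets [10] are available for controllers that regulate position only. In particular, [8] treats headway control without a tailway point from every initial pose, using the fact that the headway point then moves along a straight line. This fact is lost when $b>0$.

The closest result for pose control is [1, Prop. 6], together with its mirror image [1, Prop. 7] for backward approach. These exclude trajectories that change their direction of travel. As a result, they do not cover parallel parking, where the goal is directly beside the robot and has the same orientation.

Our proofs build on the subtangentiality argument of [1], [11]. The analogy with Bézier control polygons is suggested in [1]. We make it precise with a classical sign-counting argument, familiar from totally positive differential systems [12].

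### B. Contributions and Organization of the Paper

For $a+b<1$, our contributions are as follows:

- We give a positively inclusive convex motion prediction for every initial pose. For $b\le a$ and $2a+b\le1$, a margin of at most $\pi/2$ headway lengths suffices.
- We show that the coefficient range is sharp, identify up to a null set where a margin is needed, and prove its small-coefficient optimality for goals obliquely behind the robot.
- We bound line crossings, travel, and turning by those of the control polygon wherever the margin vanishes. For $b\le a$ and $2a+b\le1$, the travel bound holds from every pose.
- We prove almost global pose convergence and characterize bounded terminal curvature.

Section II describes the controller and its convergence. Section III presents the motion prediction, Section IV discusses its use in planning, and Section V concludes. All proofs are in the appendix.

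## II. Adaptive Dual-Headway Unicycle Control

### A. Kinematic Unicycle Robot Model

A unicycle with position $x\in\mathbb R^2$ and orientation $\theta$ obeys
$$\dot x=v\,e,\qquad \dot\theta=\omega,$$
where $e=(\cos\theta,\sin\theta)$ and $v,\omega$ are the control inputs. Let $n=(-\sin\theta,\cos\theta)$. The goal has position $x^*$ and unit heading $e^*$. We choose coordinates so that $e^*=(1,0)$, which makes $\theta$ the orientation error. All poses considered have $x\ne x^*$, and we write
$$r=\|x^*-x\|,\qquad u=\frac{x^*-x}{r}=\cos\gamma\,e+\sin\gamma\,n,\qquad c=\cos\gamma,\qquad m=rc .$$

### B. Unicycle Pose Control via Headway and Tailway Points

For coefficients $0<a<1$ and $b>0$, denoted $\kappa_{\rm h}$ and $\kappa_{\rm t}^*$ in [1], the headway and tailway points are
$$x_{\rm h}=x+ar\,e,\qquad x_{\rm t}=x^*-br\,e^* .$$
Let $d=x_{\rm t}-x_{\rm h}=p\,e+s\,n$ and $D=\|d\|$, so that
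$$p=r(\cos\gamma-a-b\cos\theta),\qquad s=r(\sin\gamma+b\sin\theta).\tag{1}$$
The dual-headway controller [1] is
$$v=\frac{p}{1-ac},\qquad \omega=\frac{s}{ar},\tag{2}$$
and it yields $\dot x_{\rm h}=d$. We have set the reference gain of [1] to one, which only rescales time. The restriction $a<1$ is needed for (2) to be defined at every pose.

We call
$$\mathcal G=\{(x,\theta)\mid p\ge0,\ m\ge0\}$$
the *approach domain*. On it the robot is not reversing and the goal is not behind the robot. By (1), $\mathcal G=\{p\ge0\}$ when $b\le a$. The *forward domain* of [1] consists of the poses with $p\ge0$ and $d\ne-De^*$.

**Lemma 1** *(Distance Decay and Persistent Signs)* For $a+b<1$, every closed-loop trajectory exists with $r>0$ for all $t\ge0$, and
$$(1-a-b)\,r(t)\le D(t)\le D(0)\exp(-\rho t),\qquad \rho:=\frac{1-a-b}{1-a}.$$
Moreover, $p=0$ implies $\dot p>0$, and $m=0$ implies $\dot m>0$. Hence $p$ and $m$ each vanish at most once, and $\mathcal G$ is positively invariant.

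*Proof.* See Appendix I-A. ∎

The claims about $D$ and $p$ are essentially [1, Lemma 1, Props. 1 and 3]. The additional claim about $m$ allows us to settle the orientation on the whole coefficient range.

**Proposition 1** *(Almost Global Pose Convergence)* For $a+b<1$, almost every initial pose, and every pose in the forward domain, satisfies $(r,\gamma,\theta)\to(0,0,0)$ exponentially, with angles taken modulo $2\pi$. These trajectories reach $\mathcal G$ in finite time.

*Proof.* See Appendix I-B. ∎

## III. Global Unicycle Feedback Motion Prediction

### A. Motion Prediction via an Inflated Control Polygon

The *control polygon* is the path through $(P_0,P_1,P_2,P_3)=(x,x_{\rm h},x_{\rm t},x^*)$. Let $\mathrm B(y,R)$ be the closed ball with center $y$ and radius $R$, and let $\oplus$ denote the Minkowski sum. For a pose-dependent margin $\sigma\ge0$, define
$$\mathcal M_\sigma=\operatorname{conv}(x,x_{\rm h},x_{\rm t},x^*)\oplus\mathrm B(0,\sigma),\qquad \mathcal B_\sigma=\mathrm B(x^*,r+\sigma).$$
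We seek margins such that, for all $t'\ge t\ge0$,
$$x(t')\in\mathcal M_\sigma(t')\subseteq\mathcal M_\sigma(t),\qquad x(t')\in\mathcal B_\sigma(t')\subseteq\mathcal B_\sigma(t).\tag{3}$$
The conclusion of [1, Prop. 6] is (3) with $\sigma=0$.

To measure how fast the hull can expand, let
$$w=x_{\rm t}-x=r(u-be^*)=(ar+p)e+sn,\qquad W=\|w\|\ge u\cdot w\ge(1-b)r,\tag{4}$$
and define the *escape speed*
$$E=\begin{cases}\max(0,\dot r), & p\ge0,\\ |v|, & -ar\le p<0,\\ |vs|/W, & p<-ar.\end{cases}$$

**Lemma 2** *(Margin Criterion)* For $a+b<1$, any locally Lipschitz margin $\sigma\ge0$ with $-\dot\sigma\ge E$ at almost every time satisfies (3).

*Proof.* See Appendix I-C. ∎

Write $y_\pm=\max(0,\pm y)$ and $\kappa=\max(a,b)$, and let $\phi\in[0,\pi]$ be the angle between $e$ and $d$. We use the two margins
$$\sigma_1=\frac{a}{(1-b)^2}\left(\sqrt{p_-^2+s^2}-|s|+\frac{\kappa}{1-\kappa}\,p_-\right)+ab\,m_-,\tag{5}$$
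$$\sigma_2=ar\left(\phi-\frac\pi2\right)_+ .\tag{6}$$
The second is the length of the arc through which the headway point must swing about the robot to make the heading perpendicular to the current $d$. It is intended for the range
$$b\le a,\qquad 2a+b\le1.\tag{7}$$
This range includes the default values $a=b=1/3$ in the simulations of [1].

Both margins are locally Lipschitz in the pose. They satisfy $\sigma_1\le3ar/(1-\kappa)^3$ and $\sigma_2\le\frac\pi2ar$. The zero set of $\sigma_1$ is exactly $\mathcal G$, and under (7) so is that of $\sigma_2$.

**Theorem 1** *(Global Unicycle Motion Prediction)* For $a+b<1$, the closed-loop trajectory from any initial pose towards any goal pose satisfies (3) with $\sigma=\sigma_1$. Under (7), it also satisfies (3) with $\sigma=\sigma_2$. In both cases, $\mathcal M_\sigma(t)$ and $\mathcal B_\sigma(t)$ shrink exponentially to $x^*$.

*Proof.* See Appendix I-D. ∎

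### B. Sharpness of the Motion Prediction

The coefficient range in Theorem 1 cannot be enlarged, and the margin cannot be dropped.

**Proposition 2** *(Necessity of the Coefficient Condition and the Margin)*

1. If $a+b\ge1$, some trajectory does not approach $x^*$. Hence no global motion prediction shrinks to the goal.
2. If $a+b<1$, then (3) with $\sigma=0$ holds from every pose in $\mathcal G$. It fails from almost every pose outside $\mathcal G$, because $r$ increases on some time interval.

*Proof.* See Appendix I-E. ∎

The statement of [1, Prop. 6] omits the condition $b\le a$, although its proof uses it through [1, Prop. 4]. The condition is needed there. For $b>a$, the pose with $\theta=\pi$ and $c=(a-b)/2$ lies in the forward domain but has $\dot r>0$.

For small coefficients, the size of $\sigma_1$ is also optimal, even among margins that are not required to be continuous or positively inclusive.

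**Proposition 3** *(Asymptotically Minimal Margin)* Fix a goal pose and an initial pose with $\pi/2<|\gamma|<\pi$. Let $\sigma_{\min}$ be the least number $\sigma\ge0$ for which $\mathcal M_\sigma(0)$ contains the whole trajectory. Then, as $(a,b)\to(0,0)$,
$$\sigma_{\min}=ar\,\big(1-|\sin\gamma|+o(1)\big),\qquad \frac{\sigma_1}{\sigma_{\min}}\to1,$$
where $r$, $\gamma$, and $\sigma_1$ are evaluated at the initial pose.

*Proof.* See Appendix I-F. ∎

### C. Shape of the Closed-Loop Motion

On the approach domain, the control polygon determines more than the range of motion. Let $L=(a+b)r+D$ be its length, and let $\psi\in[0,\pi]$ be the angle between $d$ and $e^*$. The total turning of the polygon is then $\phi+\psi$.

**Proposition 4** *(Variation Diminishing, Travel, and Turning)* Let $a+b<1$, and let the initial pose be in $\mathcal G$. For every affine function $\ell:\mathbb R^2\to\mathbb R$, the function $\ell(x(t))$ changes sign at most as often as the sequence $\ell(P_0(0)),\dots,\ell(P_3(0))$, with zeros ignored. Moreover,
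$$\int_0^\infty|v|\,dt\le L(0),\qquad \int_0^\infty|\omega|\,dt\le\phi(0)+\psi(0).$$
Under (7), the travel bound holds from every initial pose.

*Proof.* See Appendix I-G. ∎

Thus, starting in $\mathcal G$, the robot crosses no line more often than its initial control polygon does. The convex hull bound is the special case of lines that miss the polygon.

## IV. Implications for Unicycle Feedback Motion Planning

*1) Safety Verification:* By Theorem 1, a disk robot of radius $R$ moves safely whenever the distance from $\operatorname{conv}(x,x_{\rm h},x_{\rm t},x^*)$ to the obstacles exceeds $R+\sigma$. This is the distance query already used in [1], and it now applies to every pair of poses with distinct positions.

For example, parallel parking ($\gamma=\pi/2$, $\theta=0$) with $a=b=1/3$ has margin $\sigma_2=\frac r3\arctan\frac23<0.2\,r$. Its path length is at most $(2+\sqrt{13})\,r/3$.

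*2) Local Cost:* The backward controller of [1] is obtained from (2) by reversing both headings and the sign of $v$, so our results apply to it as well. The dual-headway translation distance of [1] is the smaller of the forward and backward polygon lengths. It is described there, without proof, as an upper bound on travel. For $a=b\le1/3$, Proposition 4 proves this from every pose, provided that the controller with the shorter polygon is used.

*3) Coefficient Selection:* The larger coefficient range matters for the smoothness of the final approach.

**Proposition 5** *(Bounded Terminal Curvature)* Let $a+b<1$. The curvature $|\omega/v|$ remains bounded as $t\to\infty$ along every trajectory with $(\gamma,\theta)\to(0,0)$ if and only if
$$a+2b\ge1,\qquad a\le\tfrac12,\qquad (a,b)\ne(\tfrac12,\tfrac14).$$
If $a+2b<1$, the curvature tends to infinity from almost every initial pose.

*Proof.* See Appendix I-H. ∎

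The conditions $b\le a$ and $2a+b<1$ imply $a+2b<1$. Hence, for all coefficients covered by the argument of [1], almost every path has unbounded terminal curvature.

## V. Conclusions

In this paper, we extend the convex motion prediction of dual-headway unicycle control to all initial poses and to the sharp coefficient range $a+b<1$, at the cost of one explicit scalar margin. On the approach domain the margin is zero, and the control polygon also bounds the line crossings, length, and turning of the path.

We do not claim that the margins are minimal for fixed coefficients, and $\sigma_1$ can be conservative when the coefficients are large. Finding the minimal margin in that setting and treating moving goal poses are natural next steps.

## References

[1] A. İşleyen, A. Kadu, R. van de Molengraft, and Ö. Arslan, "Adaptive dual-headway unicycle pose control and motion prediction for optimal sampling-based feedback motion planning," arXiv:2412.10350, 2024.

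[2] R. W. Brockett, "Asymptotic stability and feedback stabilization," in *Differential Geometric Control Theory*, 1983, pp. 181–191.

[3] M. Aicardi, G. Casalino, A. Bicchi, and A. Balestrino, "Closed loop steering of unicycle like vehicles via Lyapunov techniques," *IEEE Robot. Autom. Mag.*, vol. 2, no. 1, pp. 27–35, 1995.

[4] G. Indiveri, "Kinematic time-invariant control of a 2D nonholonomic vehicle," in *IEEE Conf. on Decision and Control*, 1999.

[5] V. Todorovski, K. H. Kim, A. Astolfi, and M. Krstić, "Nonholonomic robot parking by feedback—Part I: Modular strict CLF designs," arXiv:2511.15119, 2025.

[6] K. H. Kim, V. Todorovski, and M. Krstić, "Nonholonomic robot parking by feedback—Part II: Nonmodular, inverse optimal, adaptive, prescribed/fixed-time or safe designs," arXiv:2511.15219, 2025.

[7] A. İşleyen, N. van de Wouw, and Ö. Arslan, "Feedback motion prediction for safe unicycle robot navigation," in *IEEE/RSJ Int. Conf. on Intelligent Robots and Systems*, 2023, pp. 10511–10518.

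[8] A. İşleyen, N. van de Wouw, and Ö. Arslan, "Adaptive headway motion control and motion prediction for safe unicycle motion design," in *IEEE Conf. on Decision and Control*, 2023, pp. 6942–6949.

[9] A. Tarshahani, A. İşleyen, and Ö. Arslan, "Total turning and motion range prediction for safe unicycle control," in *European Control Conf.*, 2024, pp. 2760–2767.

[10] Ö. Arslan and N. Atanasov, "Control barrier corridors: From safety functions to safe sets," arXiv:2603.06494, 2026.

[11] F. Blanchini, "Set invariance in control," *Automatica*, vol. 35, no. 11, pp. 1747–1767, 1999.

[12] B. Schwarz, "Totally positive differential systems," *Pacific J. Math.*, vol. 32, pp. 203–229, 1970.

## Appendix I: Proofs

Let $q=bc/(1-ac)$ and $\hat d=d/D$. For $a+b<1$ we have $|q|\le b/(1-a)<1$. Differentiation under (2) gives
$$\dot r=-vc,\qquad \dot x_{\rm t}=-b\dot r\,e^*=qp\,e^*,\qquad \dot d=-d+qp\,e^*,\tag{8}$$
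and therefore
$$\dot D=-D+qp\,\hat d\cdot e^*,\qquad \dot p=-p+qp\,e\cdot e^*+\frac{s^2}{ar},\qquad \dot s=-s+qp\,n\cdot e^*-\frac{ps}{ar}.\tag{9}$$
Since $m=(x^*-x)\cdot e$ and $cp+s\sin\gamma=u\cdot d\ge r(1-ac-b)$, we also have
$$a\dot m=-av+s\sin\gamma,\qquad s\sin\gamma\ge(1-b)r-c(ar+p).\tag{10}$$

Differential inequalities are understood at almost every time. In particular, we ignore the instants, at most two, at which $p$ or $m$ vanishes. When checking such an inequality at a given instant, we may scale so that $r=1$ and reflect so that $s\ge0$. Then $\frac{d}{dt}|s|=\dot s$ wherever the left side exists.

### A. Proof of Lemma 1

The ratio $v/r$ and the input $\omega$ are bounded, so $r$ neither vanishes nor diverges in finite time. The triangle inequality applied to $d=r(u-ae-be^*)$ gives $D\ge(1-a-b)r$. By (9), $\dot D\le-(1-|q|)D\le-\rho D$.

If $p=0$, then $\dot p=D^2/(ar)>0$. If $m=0$, then $v=p<r$, and (10) gives $a\dot m\ge(1-b)r-ap>0$. ∎

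### B. Proof of Proposition 1

The angles follow a smooth autonomous flow on the torus,
$$\dot\theta=\frac{s}{ar},\qquad \dot\gamma=\frac vr\sin\gamma-\dot\theta .$$
Let $h=p\sin\theta+s\cos\theta$ be the second coordinate of $d$. By (8) and (9),
$$\dot h=-h,\qquad \dot s=-gs-qh,\qquad g:=1-q\cos\theta+\frac{p}{ar}.\tag{11}$$

*Every orbit converges.* The sign of $h$ is constant, and by Lemma 1 the sign of $q$ is eventually constant. Thus $s\exp(\int_0^t g)$ is eventually monotone, so eventually $s\ge0$ throughout or $s\le0$ throughout. Hence a continuous real lift of $\theta$ is eventually monotone.

Let $\vartheta$ be a continuous argument of $d$. It is bounded because $h$ keeps its sign. The difference $\vartheta-\theta$ is bounded because $s=D\sin(\vartheta-\theta)$ eventually does not change sign. Therefore $\theta$ is bounded and converges.

The limit set of the orbit is connected and invariant, and $\theta$ is constant on it. So $\sin\gamma+b\sin\theta=0$ on it, which leaves only two candidate points. The limit set is therefore a single equilibrium. There $|p|/r=D/r>0$, which forces $\sin\gamma=0$ and then $\sin\theta=0$.

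*The four equilibria.* At each of them, $p/r$ and $q$ have the sign of $c=\pm1$, and $-\dot r/r=1-q\cos\theta$. The functions $(h/r,s/r)$ are local coordinates, because $c$ and $p/r$ are nonzero. By (11), the linearization in these coordinates is
$$\begin{bmatrix}-q\cos\theta&0\\-q&-p/(ar)\end{bmatrix}.$$
Thus $(\gamma,\theta)=(0,0)$ is a sink, $(\pi,0)$ is a source, and $(0,\pi)$ and $(\pi,\pi)$ are saddles. All four are hyperbolic.

By the stable manifold theorem, exactly two nonconstant orbits converge to each saddle. Hence all but finitely many orbits converge to the sink, and they do so exponentially. Since $p/r$ and $c$ are positive at the sink, these orbits reach $\mathcal G$ in finite time. Lemma 1 gives the decay of $r$.

*The forward domain.* Here $p\ge0$ persists, so the limit is $(0,0)$ or $(0,\pi)$. Suppose that it is $(0,\pi)$. Near this point a nonzero $|h|/r$ grows exponentially, so $h\equiv0$. Then $\hat d$ is constant and equal to its limit $-e^*$, which the forward domain excludes. ∎

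*Remark.* The two nonconstant orbits that converge to $(\pi,\pi)$ reverse forever. They have $h\ne0$, and hence $s\not\equiv0$ by (11). They are therefore exceptions to the finite-time forward motion claim of [1, Prop. 2], which we do not use.

### C. Proof of Lemma 2

We first show that $\dot r\le E$. This is immediate unless $p<-ar$ and $c>0$. In that case, $u\cdot w>0$ gives $c\,|ar+p|<|s|\sqrt{1-c^2}$. Squaring yields $cW<|s|$, so $\dot r=|v|c\le E$. It follows that $r+\sigma$ is nonincreasing, which proves the ball inclusions.

Next, each vertex velocity has the form $\dot P_i=k_i(P_j-P_i)+\epsilon_i$ for some $j$, with $k_i\ge0$ and $\|\epsilon_i\|\le E$:

- We have $\dot P_3=0$ and $\dot P_1=P_2-P_1$.
- We have $\dot P_2=-(\dot r/r)(P_3-P_2)$. If $\dot r>0$, take instead $k_2=0$, with $\|\epsilon_2\|=b\dot r\le E$.
- If $p\ge0$, then $\dot P_0=\frac{v}{ar}(P_1-P_0)$. If $-ar\le p<0$, take $k_0=0$.
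- If $p<-ar$, then $\dot P_0\cdot w=v(ar+p)>0$. Projecting $\dot P_0$ onto $w=P_2-P_0$ leaves a remainder of norm $|vs|/W$.

Fix a unit vector $\nu$, and let $H=\max_i\nu\cdot P_i$. This function is locally Lipschitz in time. At almost every time, $\dot H=\nu\cdot\dot P_i$ for a maximizing index $i$. For that index $\nu\cdot(P_j-P_i)\le0$, so $\dot H\le E$.

Thus $H+\sigma$, the support function of $\mathcal M_\sigma$, is nonincreasing in every direction. The convex sets $\mathcal M_\sigma(t)$ are therefore nested, and each contains $x(t)$. ∎

### D. Proof of Theorem 1

All the sets lie within a constant multiple of $r$ from $x^*$, so they shrink exponentially by Lemma 1. By Lemma 2, it remains to prove $-\dot\sigma\ge E$. Both sides vanish on $\mathcal G$. Outside $\mathcal G$, normalize $r=1$ and $s\ge0$.

We will use the implication
$$-a\le p<0\quad\Longrightarrow\quad s^2\ge\frac{(1-b)^2}{a}|p|\ge a|p|.\tag{12}$$
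To see it, put $y=|p|/a\in(0,1]$. By (4) and $a<1-b$,
$$s^2\ge(1-b)^2-a^2(1-y)^2\ge(1-b)^2\big(1-(1-y)^2\big)\ge(1-b)^2y .$$

**The margin $\sigma_1$.** Let $\mu=a/(1-b)^2$, $\lambda=\kappa/(1-\kappa)$, and $F=D-s$. For $p<0$,
$$\sigma_1=\mu(F+\lambda|p|)+ab\,m_- .$$
Since $\|\hat d-n\|^2=2F/D$ and $p^2=F(D+s)\le2FD$, we have $|p|\,\|\hat d-n\|\le2F$. Hence, for $p<0$, (9) gives
$$-\dot F\ge\frac{|p|s}{a}+(1-2|q|)F\ge\frac{|p|s}{a}-|q|F,\qquad \dot p\ge(1-|q|)|p|+\frac{s^2}{a}.\tag{13}$$

*Case 1: $c<0<p$.* Here $\sigma_1=-abm$ and $0<v\le p$. By (1), $p+|c|\le b$, so $b(1-p)\ge b-p\ge|c|\ge p|c|$. Using (10) and $a<1-b$, we obtain
$$-\dot\sigma_1\ge b\big[(1-b)(1-p)+p|c|\big]\ge(1-b)p|c|+bp|c|\ge v|c|=E .$$

*Case 2: $-a\le p<0$.* By (12), $F\le p^2/(2s)\le|p|s/(2a)$, so $\dot F\le0$ by (13). If $c<0$, then $\dot m>0$ by (10), so $m_-$ does not increase either. Therefore (12) and (13) give
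$$-\dot\sigma_1\ge\mu\lambda\frac{s^2}{a}\ge\frac{\lambda|p|}{a}\ge\frac{|p|}{1-a}\ge|v|=E .$$

*Case 3: $p<-a$.* By (1), $c<b$. This implies $|c|\le1-ac$, and so $|q|\le b$. Since $F\le|p|$ and $\lambda(1-b)\ge b$, (13) yields
$$-\frac{d}{dt}\,\mu(F+\lambda|p|)\ge\frac{|p|s}{(1-b)^2}.\tag{14}$$
If $c>0$, then $m_-=0$, and both $1-ac$ and $W$ are at least $1-b$. The right side of (14) is then at least $E$.

If $c<0$, then $E\le|p|s/(1-b)$, and $a\dot m\ge s\sin\gamma\ge-bs$ by (10) and (1). Moreover, (10) shows that $s\sin\gamma$ can be negative only if $|p|>1-b$. Hence $ab\,\dot m\ge-b^2|p|s/(1-b)$, and
$$-\dot\sigma_1\ge\frac{|p|s}{1-b}\left(\frac1{1-b}-b^2\right)\ge\frac{|p|s}{1-b}\ge E .$$

**The margin $\sigma_2$.** Assume (7). Then
$$a\le\tfrac12,\qquad b\le\tfrac13,\qquad a+b\le\tfrac23,\qquad a+2b\le1,\qquad W\ge2a,$$
and only $p<0$ needs to be considered. Put $\alpha=\phi-\pi/2$, so that $|p|=D\sin\alpha$ and $s=D\cos\alpha$.

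The heading turns towards $\hat d$ at rate $s/a$. By (8), $\hat d$ turns at rate at most $b|\dot r|/D$. Thus $-\dot\sigma_2\ge s-ab|\dot r|/D-a\alpha\dot r$. Substituting $\dot r=|p|c/(1-ac)$ gives
$$-(1-ac)\,\dot\sigma_2\ge N:=s-ac\,(s+\alpha|p|)-ab|c|\sin\alpha .$$
We must show $N\ge(1-ac)E$. The right side is always at most $|p|$.

*Case 1: $c>0$.* By (1), $c+|p|\le a+b\le2/3$. Hence $ac\le a(a+b)\le a(1-a)\le1/4$. Again by (1),
$$s-|p|\ge\sqrt{1-c^2}+c-a-2b\ge c(1-c)>0.\tag{15}$$
So $\alpha\le\pi/4$, and
$$(1+\alpha)|p|+b\sin\alpha\le1.8\left(\tfrac23-c\right)+0.24\le\tfrac32(1-c).$$
Therefore
$$N-|p|=(1-ac)(s-|p|)-ac\big[(1+\alpha)|p|+b\sin\alpha\big]\ge\tfrac34c(1-c)-\tfrac c2\cdot\tfrac32(1-c)=0 .$$

*Case 2: $c\le0$.* We have $D\ge1-a-b\ge b$. On $[0,\pi/2]$, the function $\alpha\mapsto D\cos\alpha+(D\alpha-b)\sin\alpha$ has derivative $(D\alpha-b)\cos\alpha$, so it is smallest at $\alpha=b/D$. Hence
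$$N\ge s+a|c|\,D\cos(b/D)\ge s.\tag{16}$$
If $|p|\le a$, then $s\ge|p|$ by (12), and we are done.

Otherwise, put $y=(|p|-a)/W$ and $z=s/W$, so that $y^2+z^2=1$. Since $W\ge2a$,
$$(1-ac)E-s=z\big(a-W(1-y)\big)\le az(2y-1).$$
By (16), this settles the case $y\le1/2$.

For $y>1/2$, we have $D\ge d\cdot w/W=W+ay\ge1-b/2\ge5/6$. Thus $D\cos(b/D)\ge\frac56\cos\frac25>\frac34$. The angle between $-e$ and $w$ is $\arccos y$. The angle between $w=u-be^*$ and $u$ is at most $\arcsin\frac13$. Adding these angles gives $|c|\ge(2\sqrt2\,y-z)/3$. By (16),
$$\frac{N-s}{a}+z\ge\frac{y}{\sqrt2}+\frac{3z}4\ge\frac{y+z}{\sqrt2}\ge\sqrt{2yz}\ge2yz .$$
Hence $N-s\ge az(2y-1)$, as required. ∎

### E. Proof of Proposition 2

If $u=e=e^*$ initially, the robot stays on the goal axis, and $\dot r=r(a+b-1)/(1-a)$. This is nonnegative for $a+b\ge1$, which proves the first claim.

Now let $a+b<1$. On the invariant set $\mathcal G$ we have $\sigma_1=0$, so Theorem 1 gives (3) with zero margin.

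Consider a trajectory that starts outside $\mathcal G$, reaches $\mathcal G$, and has nonincreasing $r$. By (8), $pm\ge0$ at all times. One of $p,m$ changes sign at some positive time, so the other must vanish at that time too. The equations $p=m=0$ define at most four points of the torus, and the orbits through these points form a null set. By Proposition 1, the poses that never reach $\mathcal G$ also form a null set. ∎

### F. Proof of Proposition 3

In this proof only, we use a similarity to arrange $x(0)=0$, $x^*=(1,0)$, and $\theta(0)=\gamma_0:=|\gamma(0)|$. The goal heading $e^*$ is then an arbitrary unit vector.

In the variables $X=x/a$ and $\tau=t/a$, the closed loop is $X'=ve$, $\theta'=s/r$. On bounded sets of $X$, it extends smoothly to $a=b=0$, where it becomes
$$X'=\cos\theta\,(\cos\theta,\sin\theta),\qquad \theta'=-\sin\theta .$$
This limit system conserves $X_2+\sin\theta$ and reaches $\theta=\pi/2$ at a finite time $\tau_1$. By continuous dependence on parameters, $x(a\tau_1)$ has first coordinate $O(a)$ and second coordinate $-a(1-\sin\gamma_0+o(1))$.

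Let $\nu=-(b,\sqrt{1-b^2})$. At time zero, $\nu\cdot x=0$, $\nu\cdot x^*=-b$, and $\nu\cdot x_{\rm t}\le0$. For small $b$, also $\nu\cdot x_{\rm h}<0$. So the initial hull lies in the half-plane $\{y\mid\nu\cdot y\le0\}$, and
$$\sigma_{\min}\ge\nu\cdot x(a\tau_1)=a\,(1-\sin\gamma_0+o(1)).$$
On the other hand, $\sigma_{\min}\le\sigma_1$ by Theorem 1, and (1) and (5) give $\sigma_1/a\to1-\sin\gamma_0>0$. ∎

### G. Proof of Proposition 4

*Sign changes.* On $\mathcal G$, the functions $y_i=\ell(P_i)$ satisfy $\dot y_3=0$ and
$$\dot y_i=k_i(y_{i+1}-y_i),\qquad (k_0,k_1,k_2)=\left(\frac{v}{ar},\,1,\,\frac{vc}{r}\right),$$
with every $k_i\ge0$. We claim that any alternating sequence of strict signs taken by $y_i$ at times $t_0<\dots<t_J$ is a subsequence of the signs of $y_i(0),\dots,y_3(0)$. This is clear for $i=3$, and we proceed by downward induction.

Apply the mean value theorem to $y_i\exp(\int_0^tk_i)$, whose derivative is $k_iy_{i+1}\exp(\int_0^tk_i)$. It shows that, for each $j\ge1$, $y_{i+1}$ takes the sign of $y_i(t_j)$ somewhere in $(t_{j-1},t_j)$.

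If $y_i(0)$ has the sign of $y_i(t_0)$, apply the induction hypothesis to these $J$ signs and prepend $y_i(0)$. Otherwise $t_0>0$, and by the same argument $y_{i+1}$ takes the sign of $y_i(t_0)$ in $(0,t_0)$. The induction hypothesis then applies to all $J+1$ signs. The case $i=0$ is the assertion.

*Turning.* On $\mathcal G$ we have $qp\ge0$. By (8), $\hat d$ turns towards $e^*$, at rate $-\dot\psi$. The heading turns towards $\hat d$ at rate $|\omega|$. Hence $\dot\phi\le-\dot\psi-|\omega|$, and integration gives the bound.

*Travel.* It suffices to show $\dot L\le-|v|$. By (8) and (9),
$$\dot L=a\dot r-D+b\dot r\,(1-\cos\psi).$$
Whenever $\dot r\le0$, and in particular on $\mathcal G$, this gives
$$\dot L\le-a|vc|-|v|(1-ac)\le-|v|.$$

Under (7), $\dot r>0$ occurs only if $p<0<c$. Normalize $r=1$ and $s\ge0$. As in Appendix I-D, we have $c+|p|\le a+b\le2/3$ and $ac\le1/4$. Since $|v|=|p|+ac|v|$,
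$$\dot L+|v|\le|p|-D+\frac{2(a+b)\,c|p|}{1-ac}\le|p|-D+\frac{16}{81}.$$
Because $|p|\le2a\le1-b$, (4) gives $s^2\ge(1-b)^2-a^2\ge\frac34(1-b)^2\ge\frac13$. By (15), $|p|\le s$. Therefore
$$D-|p|=\frac{s^2}{D+|p|}\ge\frac{s}{1+\sqrt2}>0.23>\frac{16}{81},$$
and again $\dot L\le-|v|$. ∎

### H. Proof of Proposition 5

Write $f_1\asymp f_2$ if $f_1/f_2$ stays between positive constants for large $t$. Along a trajectory with $(\gamma,\theta)\to(0,0)$, the quantities $-\dot r/r$, $g$, and $q$ converge exponentially to $\rho$, $\eta:=\rho/a$, and $b/(1-a)$, respectively. Hence $r\asymp v\asymp\exp(-\rho t)$, and $|\omega/v|$ is within constant factors of $|s|\exp(2\rho t)$.

Let $I=\exp(\int_0^tg)\asymp\exp(\eta t)$. By (11),
$$\frac{d}{dt}(Is)=-q\,I\,h(0)\exp(-t).$$
If $h(0)=0$, then either $s\equiv0$ or $|s|\asymp\exp(-\eta t)$. If $h(0)\ne0$, integration gives three cases:

- For $\eta>1$, we have $|s|\asymp\exp(-t)$.
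- For $\eta=1$, we have $|s|\asymp t\exp(-t)$.
- For $\eta<1$, the product $Is$ converges. Then $|s|\asymp\exp(-\eta t)$ if its limit is nonzero, and $|s|\asymp\exp(-t)$ otherwise.

Poses with $h=0\ne s$ and poses with $h\ne0$ both occur arbitrarily close to the sink. So the terminal curvature is bounded on all trajectories converging to the sink exactly when $2\rho\le\min(1,\eta)$, with strict inequality if $\eta=1$.

The condition $2\rho\le1$ means $a+2b\ge1$, and $2\rho\le\eta$ means $a\le1/2$. The excluded case $2\rho=\eta=1$ is $(a,b)=(1/2,1/4)$.

Finally, if $2\rho>1$, the curvature diverges on every trajectory that converges to the sink with $h(0)\ne0$. By Proposition 1, this includes almost every initial pose. ∎
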